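# TENSOR QUADRATIC EIGENVALUE COMPLEMENTARITY PROBLEM: THE $R_0$ PAIRS THAT ARE SOLVABLE FOR ALL MIDDLE TENSORS OF ALL ORDERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Du and Zhang proved that the tensor quadratic eigenvalue complementarity problem with coefficients $\mathcal A,\mathcal B,\mathcal C$ has a positive and a negative eigenvalue for every $\mathcal B$ if $\mathcal A$ is strictly copositive and $\mathcal C$ is not an $S_0$-tensor. In this paper, we give necessary and sufficient conditions. The problem is posed on a proper cone in $\mathbb R^n$, $n\ge2$, and $\mathcal B$ ranges over tensors of all orders. For $R_0$-tensors $\mathcal A,\mathcal C$, we define an integer $\nu$ and prove that eigenvalues of both signs exist for every $\mathcal B$ if and only if $\nu>0$. On semialgebraic cones, $\nu$ is the best lower bound on the number of positive eigenvalues that holds for almost every $\mathcal B$. For an $R_0$-tensor $\mathcal A$ and an arbitrary $\mathcal C$, we also determine exactly when the problem has a solution for every $\mathcal B$. The answer depends on the parity of $n$. Both conditions can hold when $\mathcal A$ and $\mathcal C$ have the same topological degree. The necessity proofs may use a tensor $\mathcal B$ of higher order than $\mathcal A$ and $\mathcal C$.

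**Key words:** *tensor quadratic eigenvalue complementarity problem, $R_0$-tensor, local index, necessary and sufficient condition*

**Mathematics Subject Classification:** *15A69, 15A18, 90C33, 55M25*

## 1 Introduction

For matrices $A,B,C\in\mathbb R^{n\times n}$, the quadratic eigenvalue complementarity problem (QEiCP) asks for $\lambda\in\mathbb R$ and $x\ne0$ with
$$w=\lambda^2Ax+\lambda Bx+Cx,\qquad w\ge0,\quad x\ge0,\quad x^Tw=0.$$
Seeger [12] introduced this problem and proved existence under co-regularity and co-hyperbolicity. The latter condition involves all three matrices. Brás, Iusem and Júdice [3] found a sufficient condition that leaves $B$ free, based on the requirement that $C$ is not an $S_0$-matrix. General convex cones were treated in [2].

Ling, He and Qi [9, 10] studied linear and higher-degree eigenvalue complementarity problems for tensors. The tensor quadratic eigenvalue complementarity problem (TQEiCP) was studied by Li, Du and Zhang [8], whose existence theorem is the result closest to ours. It states that, on the nonnegative orthant, a positive and a negative eigenvalue exist whenever $\mathcal A$ is strictly copositive and $\mathcal C$ is not an $S_0$-tensor [8, Theorem 3.7].

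We now fix the notation. Let $m,n\ge2$, and let $\mathbb R^{[m,n]}$ be the space of real tensors of order $m$ and dimension $n$. For $\mathcal A\in\mathbb R^{[m,n]}$, write
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad (x^{[m-1]})_i=x_i^{m-1}.$$
Let $K\subset\mathbb R^n$ be a proper cone, that is, a closed convex pointed cone with nonempty interior. Let $K^*$ be its dual, fix $e\in\operatorname{int}K^*$, and put
$$H=\{x:e^Tx=1\},\qquad \Delta=K\cap H,\qquad N(x)=\{w\in K^*:x^Tw=0\}.$$
The restriction of $x\mapsto\mathcal Ax^{m-1}$ to $\Delta$ is denoted by $A(x)$, and likewise for other tensors. Then TQEiCP$(\mathcal A,\mathcal B,\mathcal C)$ asks for an *eigenpair* $(\lambda,x)\in\mathbb R\times\Delta$ such that
$$\lambda^2A(x)+\lambda B(x)+C(x)\in N(x).\tag{1.1}$$
The problem in [8] has $K=\mathbb R^n_+$ and $e=\mathbf 1=(1,\dots,1)^T$.

Multiplying $\mathcal Ax^{m-1}$ by $e^Tx$ raises the order of $\mathcal A$, but it changes neither (1.1) nor the hypotheses of [8]. Thus the theorem of [8] applies to a tensor $\mathcal B$ of any order. This leads to two questions. Which pairs $(\mathcal A,\mathcal C)$ give eigenvalues of both signs for every $\mathcal B$ of every order? Which pairs give at least one solution for every such $\mathcal B$?

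We answer the first question when $\mathcal A$ and $\mathcal C$ are $R_0$-tensors, which the hypotheses of [8] imply. We answer the second when $\mathcal A$ is an $R_0$-tensor and $\mathcal C$ is arbitrary.

Gowda [5] defined a topological degree for $R_0$-tensors, and its homotopy invariance shows that unequal degrees of $\mathcal A$ and $\mathcal C$ are sufficient. The difficulty lies in the pairs with equal degrees, where both outcomes occur. We cut $\Delta$ along the set where $A(x)$ and $C(x)$ have the same direction, and attach an index to each piece. These indices decide the first question, and also the second when $n$ is odd. For even $n\ge4$, the second question needs one more family of indices. The plan of separating solutions into classes and cancelling them within each class is borrowed from the fixed point theory of Nielsen and Wecken; see [7].

Section 2 collects definitions and topological tools. Sections 3 and 4 answer the two questions. Section 5 gives examples with equal degrees, and Section 6 concludes the paper.

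## 2 Preliminaries

The set $\Delta$ is compact and convex. Its interior and boundary in $H$ are denoted by $\Delta^\circ$ and $\partial\Delta$. The map $x\mapsto N(x)$ has a closed graph, and $N(x)=\{0\}$ exactly when $x\in\Delta^\circ$.

Tensors of order $r$ give precisely the polynomial maps $\Delta\to\mathbb R^n$ of degree at most $r-1$. In the proofs we also consider (1.1) for continuous maps $B$, with the supremum norm. We often omit the argument $x$.

**Definition 2.1.** With respect to $K$, a tensor $\mathcal A$ is

- *strictly copositive* if $x^TA(x)>0$ for all $x\in\Delta$;
- an *$S_0$-tensor* if $A(x)\in K^*$ for some $x\in\Delta$;
- an *$R_0$-tensor* if $A(x)\notin N(x)$ for all $x\in\Delta$.

Strictly copositive tensors are $R_0$-tensors, and so are tensors that are not $S_0$-tensors.

If $\mathcal A$ and $\mathcal C$ are $R_0$-tensors, compactness gives $\delta,M>0$ such that, on $\Delta$,
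$$\operatorname{dist}(A(x),N(x))\ge\delta,\qquad \operatorname{dist}(C(x),N(x))\ge\delta,\qquad \|A(x)\|,\|C(x)\|\le M.\tag{2.1}$$

**Lemma 2.2.** *Let $\mathcal A,\mathcal C$ be $R_0$-tensors. As $B$ ranges over a bounded set of continuous maps, the eigenvalues of (1.1) stay in a compact subset of $\mathbb R\setminus\{0\}$. If some continuous $B$ gives no eigenvalue, then so does some tensor $\mathcal B$.*

*Proof.* By (2.1), every eigenvalue satisfies $\delta\lambda^2\le\|B\||\lambda|+M$ and $\delta\le\|B\||\lambda|+M\lambda^2$. This proves the first claim. Since $N$ has a closed graph, the maps $B$ that give an eigenvalue therefore form a closed set. The Weierstrass approximation theorem gives the second claim. □

For an open set $O\subset\mathbb R^d$ and a continuous $f:O\to\mathbb R^d$ with compact zero set, $\deg(f,O)$ denotes the Brouwer degree at $0$. It is additive over disjoint open sets that cover the zeros. It is invariant under homotopies whose zeros stay in a compact subset of $O$; see [4].

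We use Sard's theorem and the following standard facts; see [6].

- Two maps of a sphere of positive dimension to itself are homotopic if they have the same degree (Hopf's theorem).
- A vector bundle over a convex set is trivial.
- In a connected open subset of $\mathbb R^d$, $d\ge2$, a compactly supported diffeomorphism can carry any finite set to any other of the same size.

The next lemma is a classical consequence.

**Lemma 2.3.** *Let $O\subset\mathbb R^d$ be open and connected, let $f:O\to\mathbb R^d$ be continuous with compact zero set, and let $k=\deg(f,O)$. Then $f$ can be changed on a compact subset of $O$ into a continuous map with exactly $|k|$ zeros. Near each zero the new map is smooth, and its Jacobian determinant has the sign of $k$.*

*Proof.* If $d=1$, interpolate linearly on a compact interval that contains the zeros in its interior.

Let $d\ge2$. Smooth approximation near the zeros and Sard's theorem make the zero set finite. A compactly supported diffeomorphism then moves it into the interior of a closed ball in $O$. Identify this ball with the unit ball of $\mathbb C\times\mathbb R^{d-2}$. As a model map, take $(\zeta,u)\mapsto(\zeta^k-4^{-k},u)$ if $k>0$, take $(\zeta,u)\mapsto(\bar\zeta^{|k|}-4^{-|k|},u)$ if $k<0$, and take a nonzero constant if $k=0$. Use the model on the ball of radius $1/2$. By Hopf's theorem, it can be joined to $f$ across the remaining shell without zeros. □

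Let $z^+$ be the projection of $z\in\mathbb R^n$ onto $K$, and let $z^-=z^+-z$. By Moreau's decomposition, $z=z^+-z^-$ is the unique expression of $z$ as a difference of orthogonal vectors of $K$ and $K^*$. We write the degree of an $R_0$-tensor [5] in terms of the normal map [4]:
$$\deg\mathcal A=\deg\big(z\mapsto\mathcal A(z^+)^{m-1}-z^-,\ \mathbb R^n\big).$$

## 3 Positive and Negative Eigenvalues of TQEiCP

Throughout this section, $\mathcal A,\mathcal C\in\mathbb R^{[m,n]}$ are $R_0$-tensors. Define
$$P=\{x\in\Delta: C(x)=\tau A(x)\text{ for some }\tau>0\},$$
$$Z=\{x\in\Delta:\tau A(x)+C(x)\in N(x)\text{ for some }\tau>0\}.$$
Thus $Z$ is the set of eigenvectors for $B=0$. By (2.1), $P$ and $Z$ are compact and disjoint.

A *cell* is a connected component $U$ of $\Delta\setminus P$. It is relatively open in $\Delta$. The set $U^\circ=U\cap\Delta^\circ$ is connected, because a path in $U$ can be contracted slightly towards a point of $\Delta^\circ$.

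On the open set $\Omega=\{z:z^+\ne0\}$, put
$$\lambda=e^Tz^+,\qquad x=z^+/\lambda,\qquad w=z^-.$$
This is a homeomorphism onto the set of triples with $\lambda>0$, $x\in\Delta$ and $w\in N(x)$. Its inverse is $z=\lambda x-w$. Hence the eigenpairs with $\lambda>0$, which we call *positive*, correspond one to one to the zeros of
$$\Phi_B(z)=\lambda A(x)+B(x)+\lambda^{-1}C(x)-w.\tag{3.1}$$
By Lemma 2.2, these zeros stay in a compact subset of $\Omega$ when $B$ stays bounded. For a cell $U$, let $\Omega_U=\{z\in\Omega:x\in U\}$. These disjoint open sets cover the zeros of $\Phi_0$, so the following definition makes sense and the sum in it is finite.

**Definition 3.1.** The *index* of a cell $U$ is $\iota(U)=\deg(\Phi_0,\Omega_U)$. We put
$$\nu=\nu(\mathcal A,\mathcal C)=\sum_U|\iota(U)|.$$

The first step is to show that the index of each cell persists when $B$ is added.

**Proposition 3.2.** *Let $B$ be continuous and let $U$ be a cell. If $\Phi_B$ has no zero on $\Omega\cap\partial\Omega_U$, then $\deg(\Phi_B,\Omega_U)=\iota(U)$.*

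*Proof.* It suffices to show that $\Phi_{tB}$ has no zero on $\Omega\cap\partial\Omega_U$ for $t\in[0,1]$. Suppose that $\lambda x-w$ is such a zero. Then $x\in\overline U\setminus U\subset P$, so $C(x)=\tau A(x)$ with $\tau>0$, and
$$(\lambda+\tau/\lambda)A(x)+tB(x)=w.$$
The $R_0$ property gives $t>0$. Choose $\mu\ge\lambda$ with $\mu+\tau/\mu=(\lambda+\tau/\lambda)/t$. Then $\mu x-w/t$ is a zero of $\Phi_B$.

For constants $a,b>0$, the map $z\mapsto az^+-bz^-$ is a homeomorphism of $\Omega$ that preserves $\Omega_U$. Taking $a=\mu/\lambda$ and $b=1/t$, we see that $\mu x-w/t\in\Omega\cap\partial\Omega_U$. This is a contradiction. □

For the converse we need a way to construct $B$. A *separator* of $A$ at $x$ is a unit vector $a$ such that
$$a^TA(x)>0\quad\text{and}\quad a^Tw<0\ \text{ for all }w\in N(x)\setminus\{0\}.\tag{3.2}$$
These inequalities are open in $(x,a)$, since the pairs $(x,w)$ with $w\in N(x)$ and $\|w\|=1$ form a compact set. They are also preserved by nontrivial nonnegative combinations of the vectors $a$.

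A separator exists at every $x$: separate $A(x)$ from $N(x)$, and subtract a small interior vector of $K$ from the separating vector. If $x\notin Z$, then the whole segment $[A(x),C(x)]$ misses $N(x)$, so $A$ and $C$ have a common separator at $x$. Partitions of unity now give smooth fields of separators of $A$ and of $C$ on $\Delta$, and a smooth field of common separators on $\Delta\setminus Z$.

A *separating pair* $(\alpha,\gamma)$ consists of continuous fields on $\Delta$ of separators of $A$ and of $C$, respectively. A point $x$ is *antipodal* for the pair if $\alpha(x)=-\gamma(x)$. By (3.2), no point of $P\cup\partial\Delta$ is antipodal.

**Lemma 3.3.** *Let $(\alpha,\gamma)$ be a separating pair, and put*
$$B=T(\alpha+\gamma)-A-C.\tag{3.3}$$
*For all large $T$, the positive eigenpairs are exactly the pairs $(1,x)$ with $x$ antipodal.*

*Proof.* Put $g=\alpha+\gamma$, so that $\alpha^Tg=\gamma^Tg=\|g\|^2/2$. A positive eigenpair is characterized by
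$$R:=(\lambda-1)A+(\lambda^{-1}-1)C+Tg\in N(x).$$
This holds if $\lambda=1$ and $g(x)=0$.

The relatively open set $W=\{x:\alpha^TC<0,\ \gamma^TA<0\}$ contains all antipodal points. Hence, for large $T$, we have $T\|g\|^2/2>M$ on $\Delta\setminus W$. Let $\lambda\ge1$. Then
$$\alpha^TR=(\lambda-1)\alpha^TA-(1-\lambda^{-1})\alpha^TC+T\|g\|^2/2 .$$
Outside $W$, this is positive by the choice of $T$. On $W$, all three terms are nonnegative, and their sum vanishes only if $\lambda=1$ and $g(x)=0$. Since $R\in N(x)$ implies $\alpha^TR\le0$, the claim follows for $\lambda\ge1$. For $\lambda\le1$, use $\gamma^TR$ in the same way. □

**Proposition 3.4.** *There is a separating pair with exactly $\nu$ antipodal points, smooth near those points, such that for large $T$ and $B$ as in (3.3), the Jacobian of $\Phi_B$ is nonsingular at every zero.*

*Proof.* Start with a smooth separating pair. Its antipodal points form a compact subset of $\Delta^\circ\setminus P$. They therefore lie in finitely many cells, and form a compact subset of $U^\circ$ in each such cell $U$. We modify the pair in each of these cells.

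On $U^\circ$, let $\ell$ be the unit vector in the direction of $A/\|A\|-C/\|C\|$. Then
$$\ell^TA>0>\ell^TC.\tag{3.4}$$
Orthogonal projection maps $A^\perp$ isomorphically onto $\ell^\perp$. Since $A^\perp$ is a trivial bundle over $\Delta^\circ$, the bundle $\ell^\perp$ has a smooth frame over $U^\circ$. Using this frame and inverse stereographic projection from $-\ell(x)$, we obtain diffeomorphisms
$$\varphi_x:\mathbb R^{n-1}\to S^{n-1}\setminus\{-\ell(x)\}$$
that depend smoothly on $x$. For $0\le t\le1$, the point $\varphi_x(tu)$ lies on the shortest arc from $\ell(x)$ to $\varphi_x(u)$.

By (3.4), neither $\alpha$ nor $-\gamma$ equals $-\ell$. Write $\alpha=\varphi_x(p)$ and $-\gamma=\varphi_x(q)$ with smooth $p,q$. The antipodal points are the zeros of $p-q$. By Lemma 2.3, there is a map $f$, equal to $p-q$ outside a compact set $Y\subset U^\circ$, with finitely many zeros, all nondegenerate and of the same sign.

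Choose a smooth $\varepsilon:U^\circ\to(0,1]$ that equals $1$ outside a compact set and equals a small constant on $Y$. Replace the pair on $U^\circ$ by
$$\tilde\alpha=\varphi_x(\varepsilon(q+f)),\qquad\tilde\gamma=-\varphi_x(\varepsilon q).$$
Outside $Y$, the vector $\tilde\alpha$ lies on the arc from $\ell$ to $\alpha$. On $Y$, it is as close to $\ell$ as we wish. Hence $\tilde\alpha^TA>0$. Also $\tilde\gamma^TC>0$, because $-\tilde\gamma$ lies on the arc from $\ell$ to $-\gamma$. As $N(x)=\{0\}$ on $U^\circ$, the new pair is separating. Its antipodal points in $U$ are the zeros of $f$.

After all these cells have been treated, define $B$ by (3.3) with the new pair. Let $x$ be a zero of $f$ and put $u=\varepsilon(x)q(x)$. In the coordinates $(\lambda,x)$ on $\operatorname{int}K$, the Jacobian of $\Phi_B$ at $(1,x)$ is
$$\big[\,A-C,\ \ T\varepsilon\,\varphi_x'(u)Df(x)\,\big].$$
The columns of $\varphi_x'(u)$ span $\tilde\alpha^\perp$, and $\tilde\alpha^T(A-C)>0$ at this point. So the determinant has the sign of
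$$\det[\varphi_x(u),\varphi_x'(u)]\cdot\det Df(x).$$
The first factor is continuous and nonzero on the connected set $U^\circ\times\mathbb R^{n-1}$.

By Lemma 3.3, $\Phi_B$ has no other zeros. Thus, for every cell $U$, the zeros in $\Omega_U$ are nondegenerate and have one sign, and no zero lies over $P$. By Proposition 3.2, their number is $|\iota(U)|$. □

We can now answer the first question.

**Theorem 3.5.** *Let $\mathcal A,\mathcal C\in\mathbb R^{[m,n]}$ be $R_0$-tensors with respect to a proper cone $K$.*

(i) *If $\iota(U)\ne0$, then for every tensor $\mathcal B$ of any order, (1.1) has a positive and a negative eigenvalue, each with an eigenvector in $\overline U$.*

(ii) *If $K$ is semialgebraic and $r\ge2$, then for almost every $\mathcal B\in\mathbb R^{[r,n]}$ there are at least $\nu$ distinct positive and $\nu$ distinct negative eigenvalues.*

(iii) *For every sufficiently large $r$, there is a nonempty open set of $\mathcal B\in\mathbb R^{[r,n]}$ with exactly $\nu$ positive eigenpairs.*

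*In particular, (1.1) has a positive and a negative eigenvalue for every $\mathcal B$ of every order if and only if $\nu>0$.*

*Proof.* The substitution $(\lambda,B)\mapsto(-\lambda,-B)$ preserves (1.1), so it suffices to treat positive eigenvalues.

For (i), Proposition 3.2 shows that $\Phi_B$ has a zero either on $\Omega\cap\partial\Omega_U$ or in $\Omega_U$.

For (ii), we use basic properties of semialgebraic sets [1]. There are finitely many cells. There is a closed semialgebraic set $S\subset\mathbb R^n$ of dimension less than $n$ that contains every $\partial\Omega_U$ and outside which $z\mapsto z^+$ is $C^1$. Put $V=\mathbb R^{[r,n]}$. As $\mathcal B$ ranges over $V$, the values of $B$ at two distinct points can be prescribed independently. Two distinct zeros of $\Phi_B$ with the same $\lambda$ have distinct $x$. Hence the semialgebraic sets
$$\{(z,\mathcal B):z\in S\cap\Omega,\ \Phi_B(z)=0\},$$
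$$\{(z,z',\mathcal B):z\ne z',\ \lambda(z)=\lambda(z'),\ \Phi_B(z)=\Phi_B(z')=0\}$$
have dimensions at most $(n-1)+\dim V-n$ and $(2n-1)+\dim V-2n$. Their projections to $V$ are null sets.

The map $(z,\mathcal B)\mapsto\Phi_B(z)$ is a submersion on $(\Omega\setminus S)\times V$. By Sard's theorem, $0$ is a regular value of $\Phi_B$ on $\Omega\setminus S$ for almost every $\mathcal B$. Thus, for almost every $\mathcal B$, all zeros lie outside $S$, have local degree $\pm1$, and have distinct values of $\lambda$. By Proposition 3.2, each $\Omega_U$ contains at least $|\iota(U)|$ of them.

For (iii), take $B$ from Proposition 3.4. It can be approximated by polynomial maps, uniformly on $\Delta$ and in $C^1$ near the $\nu$ antipodal points. To do so, extend $B$ to $H$ with compact support, convolve with a narrow Gaussian, and truncate the Taylor series. For every sufficiently close approximation $B'$, the inverse function theorem gives exactly one zero of $\Phi_{B'}$ in a fixed small ball around each zero of $\Phi_B$. There are no other zeros, because $\|\Phi_B\|$ is bounded away from zero on the rest of the compact set supplied by Lemma 2.2. For large $r$, these approximations contain a nonempty open subset of $\mathbb R^{[r,n]}$.

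The last assertion follows from (i) and (iii). □

The degrees of $\mathcal A$ and $\mathcal C$ determine only the signed sum of the indices.

**Proposition 3.6.** *For $R_0$-tensors $\mathcal A,\mathcal C\in\mathbb R^{[m,n]}$, we have $\sum_U\iota(U)=\deg\mathcal A-\deg\mathcal C$.*

*Proof.* For $a,b,c\ge0$ and $\lambda=e^Tz^+$, define on $\mathbb R^n$
$$F_{a,b,c}(z)=(a+b\lambda^2)\mathcal A(z^+)^{m-1}+c\,\mathcal C(z^+)^{m-1}-z^-.$$
A nonzero zero lies in $\Omega$. By (2.1), it satisfies $\delta(a+b\lambda^2)\le Mc$ and $\delta c\le M(a+b\lambda^2)$.

Along the homotopy $F_{t,1-t,1-t}$, $0\le t\le1$, the zeros are bounded. So $\deg(F_{0,1,1},\mathbb R^n)=\deg\mathcal A$. Along $F_{0,t,1}$, the nonzero zeros stay away from the origin. So the local degree of $F_{0,1,1}$ at the origin is $\deg\mathcal C$. Hence $\deg(F_{0,1,1},\Omega)=\deg\mathcal A-\deg\mathcal C$.

On $\Omega$ we have $F_{0,1,1}=\lambda^m(\lambda A+\lambda^{-1}C)-w$. Replacing $\lambda^m$ by $\lambda^{tm}$ deforms this map to $\Phi_0$, with all zeros in a compact subset of $\Omega$. Additivity finishes the proof. □

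**Remark 3.7.** Theorem 3.5 contains [8, Theorem 3.7]. If $\mathcal A$ is strictly copositive, then $(1-t)\mathcal A(z^+)^{m-1}+tz^+-z^-$ vanishes only at $0$ for $t\in[0,1]$, as its inner product with $z^+$ shows. So $\deg\mathcal A=1$. If $\mathcal C$ is not an $S_0$-tensor, then $\mathcal C(z^+)^{m-1}-z^--te$ has no zero for $t>0$. So $\deg\mathcal C=0$, and therefore $\nu\ge1$.

## 4 The Solvability of TQEiCP

When $\nu=0$, Theorem 3.5 removes the eigenvalues of one sign. We now decide when both signs can be removed by the same $\mathcal B$. Until Theorem 4.5, $\mathcal A$ and $\mathcal C$ are $R_0$-tensors.

**Definition 4.1.** A *hole* is a connected component $G$ of $\Delta\setminus Z$ that is contained in $\Delta^\circ$. With an orientation of $H$ fixed, its index is
$$\kappa(G)=\deg\big(\Psi,(0,1)\times G\big),\qquad\Psi(s,x)=sA(x)-(1-s)C(x).$$

A hole is open in $H$, and its boundary lies in $Z$. Since $Z\cap P=\emptyset$, the map $\Psi$ does not vanish on the boundary of $(0,1)\times G$. So $\kappa(G)$ is well defined.

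**Proposition 4.2.** *Suppose that (1.1) has no solution for some continuous $B$.*

(i) *If $n$ is even, then $\kappa(G)=0$ for every hole $G$.*

(ii) *If $n=2$, then $Z=\emptyset$.*

*Proof.* Put
$$Q_\theta=\cos^2\theta\,A+\sin\theta\cos\theta\,B+\sin^2\theta\,C .$$
By hypothesis and the $R_0$ property, $Q_\theta(x)\notin N(x)$ for all $\theta$ and $x$. In particular, $Q_\theta(x)\ne0$.

For (i), we first show that
$$B(x)\notin\operatorname{span}\{A(x),C(x)\}\quad\text{for all }x\in Z.\tag{4.1}$$
Suppose that $\tau A+C\in N(x)$ with $\tau>0$, and that $B=pA+qC$ at $x$. The equation $\lambda^2+p\lambda=\tau(1+q\lambda)$ has two real roots of opposite signs. Choose one with $q\lambda\ge0$. Then
$$\lambda^2A+\lambda B+C=(1+q\lambda)(\tau A+C)\in N(x),$$
which is a contradiction.

Now consider the homotopy
$$\Psi_\theta(s,x)=sQ_\theta(x)-(1-s)Q_{\theta+\pi/2}(x),\qquad0\le\theta\le\pi/2 .$$
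It starts at $\Psi$ and ends at $\Psi_{\pi/2}(s,x)=-\Psi(1-s,x)$. It has no zero with $s\in\{0,1\}$. The coefficient of $B$ in $\Psi_\theta$ is $\sin\theta\cos\theta$, so by (4.1) it has no zero with $x\in\partial G$ and $0<\theta<\pi/2$. Therefore $\kappa(G)=(-1)^{n+1}\kappa(G)$, which proves (i).

For (ii), the closed curve $\theta\mapsto Q_\theta(x)$, $0\le\theta\le\pi$, is a possibly degenerate ellipse in the plane. Let $D_x$ be its convex hull. The connected set $N(x)$ contains $0$ and misses the ellipse. So $N(x)$ lies inside $D_x$ if the winding number of the ellipse about $0$ is nonzero, and misses $D_x$ otherwise.

This winding number does not depend on $x$. It is zero at an endpoint of $\Delta$, where $N(x)$ is unbounded. Hence the segment $[A(x),C(x)]\subset D_x$ misses $N(x)$ for every $x$, that is, $Z=\emptyset$. □

The next lemma removes all real eigenvalues at once.

**Lemma 4.3.** *Let $(\alpha,\gamma)$ be a separating pair, and let $L=\{x\in\Delta:\alpha^TC\le0\}$. Suppose that there is a continuous, nowhere zero field $v$ on $L$ that is orthogonal to $\alpha$ and $\gamma$. Then (1.1) has no solution for some tensor $\mathcal B$.*

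*Proof.* Extend $v$ continuously to $\Delta$ and subtract its component along $\alpha$. Then $\alpha^Tv=0$ on $\Delta$. By Lemma 2.2, it suffices to show that $B=Tv$ gives no eigenvalue for large $T$. Outside $L$ we have $\alpha^T(\lambda^2A+\lambda B+C)>0$, so every eigenvector lies in $L$.

Suppose that there are eigenpairs $(\lambda_j,x_j)$ for a sequence $T_j\to\infty$. Then $\lambda_j\ne0$. Division by $T_j|\lambda_j|$ gives
$$a_jA(x_j)\pm v(x_j)+c_jC(x_j)\in N(x_j),\qquad a_j,c_j>0,\quad a_jc_j=T_j^{-2}.$$
Along a subsequence, the sign is fixed, $x_j\to x\in L$, and one of $a_j,c_j$ tends to $0$. The other is bounded by (2.1), so we may assume that it converges.

If $c_j\to0$, then $aA(x)\pm v(x)\in N(x)$ for some $a\ge0$. The inner product of this vector with $\alpha$ is $a\,\alpha^TA\ge0$. By (3.2), the vector is zero. Hence $a=0$ and $v(x)=0$, which is a contradiction. If $a_j\to0$, the same argument applies with $C$ and $\gamma$. □

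**Proposition 4.4.** *Let $n\ge3$ and $\nu=0$. If $n$ is even, assume also that $\kappa(G)=0$ for every hole $G$. Then (1.1) has no solution for some tensor $\mathcal B$.*

*Proof.* Proposition 3.4 gives a separating pair without antipodal points. For any such pair, $g=\alpha+\gamma$ is nowhere zero. So the bundle $g^\perp$ over $\Delta$ has a continuous orthonormal frame, which we write as an $n\times(n-1)$ matrix $E$. Since $\alpha-\gamma$ is orthogonal to $g$,
$$\alpha-\gamma=Ef\quad\text{for a continuous }f:\Delta\to\mathbb R^{n-1}.\tag{4.2}$$
On the set $L$ of Lemma 4.3 we have $f\ne0$, because $\gamma^TC>0\ge\alpha^TC$ there.

If $n$ is odd, choose an invertible skew-symmetric matrix $J$ of size $n-1$. Then $v=EJf$ is orthogonal to $\alpha+\gamma$ and $\alpha-\gamma$, and Lemma 4.3 applies.

Let $n\ge4$ be even. We adjust the pair twice, and then remove the zeros of $f$.

*Step 1: the set $X=\{x\in\Delta:\alpha=\gamma\}$ can be made a finite subset of $\Delta^\circ\setminus Z$.* Small uniform perturbations preserve separating pairs without antipodal points. So we may assume that $\alpha,\gamma$ are smooth on a neighborhood of $\Delta$ in $H$. Choose a small regular value $u$ of $(t,x)\mapsto t\alpha(x)-\gamma(x)$ outside the image of the null set $\mathbb R\times\partial\Delta$. Replace $\gamma$ by $(\gamma+u)/\|\gamma+u\|$. Then $X$ is finite and lies in $\Delta^\circ$.

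For every separating pair, applying (3.2) to $\tau A+C\in N(x)$ gives
$$\alpha^TC<0\quad\text{and}\quad\gamma^TA<0\qquad\text{on }Z.\tag{4.3}$$
Hence $Z\subset L$ and $X\cap Z=\emptyset$.

*Step 2: joining the points of $X$ outside $L$.* For each component $G$ of $\Delta\setminus Z$ that meets $X$, choose a connected finite union of segments $\Sigma_G\subset G$ containing $X\cap G$. If $G$ is not a hole, let $\Sigma_G$ also contain a point of $\partial\Delta$. Let $\Sigma$ be the union of these sets.

Take a smooth field $\sigma$ of common separators on $\Delta\setminus Z$. Since $n\ge4$, the set
$$\{s\alpha(x)+t\gamma(x)-\sigma(x):s,t\in\mathbb R,\ x\in\Sigma\}$$
is null. Add to $\sigma$ a small constant vector outside this set, and normalize. On $\Sigma$, the new $\sigma$ is a common separator and lies outside $\operatorname{span}\{\alpha,\gamma\}$. Hence, on a relatively open neighborhood $W$ of $\Sigma$, it is a common separator and
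$$0\notin\operatorname{conv}\{\alpha,\gamma,\sigma\}.\tag{4.4}$$

For $x\in W$, let $\psi_x:\sigma(x)^\perp\to S^{n-1}\setminus\{-\sigma(x)\}$ be inverse stereographic projection. Choose a continuous $\varepsilon:\Delta\to(0,1]$ that equals $1$ outside a compact subset of $W$ and is small on $\Sigma$. On $W$, replace $\alpha$ and $\gamma$ by $\psi_x(\varepsilon\psi_x^{-1}(\alpha))$ and $\psi_x(\varepsilon\psi_x^{-1}(\gamma))$.

Each new vector is a nonnegative combination of the old one and $\sigma$. So the new pair is separating, and by (4.4) it has no antipodal point. The same injective map was applied to both vectors, so $X$ is unchanged. For $\varepsilon$ small enough on $\Sigma$, we have $\alpha^TC>0$ on $\Sigma$. From now on, $g,E,f,L$ refer to the new pair. Thus $\Sigma\cap L=\emptyset$.

*Step 3: $\deg(f,G)=0$ for every hole $G$.* By (4.3), on $Z$ the vector $\alpha-\gamma$ has positive inner product with each of $A$, $\alpha$, $-C$ and $-\gamma$. So the linear homotopy from $\Psi$ to $s\alpha-(1-s)\gamma$ has no zero with $x\in\partial G$. It has no zero with $s\in\{0,1\}$, since $\alpha^TA>0$ and $\gamma^TC>0$. By (4.2),
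$$s\alpha-(1-s)\gamma=\big[\,g,\ \tfrac12E\,\big]\begin{pmatrix}s-\frac12\\ f\end{pmatrix}.$$
The matrix is invertible on the convex set $\Delta$, so it is homotopic to a constant through invertible matrices. Therefore $\deg(f,G)=\pm\kappa(G)=0$.

*Step 4: removing the zeros.* Let $\pi:H\to\Delta$ be the nearest point projection. Extend $f$ to $H$ as $f\circ\pi$. Its zero set is still $X$. The open set $\pi^{-1}(\Delta\setminus L)$ contains $\Sigma$ and misses $L$. Let $O$ be one of its components that meets $X$.

If $O\not\subset\Delta$, compose $f$ with a compactly supported diffeomorphism of $O$ so that all its zeros in $O$ lie outside $\Delta$.

If $O\subset\Delta$, then $O\subset\Delta^\circ$, and $O$ lies in a component $G$ of $\Delta\setminus Z$. It meets the connected set $\Sigma_G$, so it contains $\Sigma_G$. Thus $G$ is a hole and $X\cap O=X\cap G$. By Step 3, $\deg(f,O)=0$, and Lemma 2.3 removes the zeros in $O$.

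We obtain a continuous, nowhere zero map $\tilde f$ on $\Delta$ that equals $f$ on $L$. The bundle $\tilde f^\perp$ over $\Delta$ is trivial of rank $n-2>0$, so it has a nowhere zero section $h$. On $L$, the field $v=Eh$ is orthogonal to $\alpha+\gamma$ and $\alpha-\gamma$. Lemma 4.3 completes the proof. □

The following theorem answers the second question. It applies, in particular, to every strictly copositive $\mathcal A$.

**Theorem 4.5.** *Let $\mathcal A\in\mathbb R^{[m,n]}$ be an $R_0$-tensor with respect to a proper cone $K$, and let $\mathcal C\in\mathbb R^{[m,n]}$ be arbitrary. Then (1.1) has a solution for every $\mathcal B$ of every order if and only if either $\mathcal C$ is not an $R_0$-tensor, or $\mathcal C$ is an $R_0$-tensor and one of the following holds:*

(i) *$n\ge3$ is odd and $\nu>0$;*

(ii) *$n\ge4$ is even, and either $\nu>0$ or $\kappa(G)\ne0$ for some hole $G$;*

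(iii) *$n=2$ and $Z\ne\emptyset$.*

*For $n=2$, the same equivalence holds with $\mathcal B$ restricted to order $m$.*

*Proof.* If $\mathcal C$ is not an $R_0$-tensor, then $0$ is an eigenvalue for every $\mathcal B$. Let $\mathcal C$ be an $R_0$-tensor. The conditions are sufficient by Theorem 3.5(i) and Proposition 4.2. For $n\ge3$, they are necessary by Proposition 4.4. For $n=2$, if $Z=\emptyset$, then the zero tensor $\mathcal B$ gives no solution. □

**Remark 4.6.** Let $\mathcal A,\mathcal C$ be $R_0$-tensors and $n\ge3$. If $P$ and $Z$ are finite, then there is one cell and no hole. In this case Theorem 4.5 and Proposition 3.6 show that $\deg\mathcal A\ne\deg\mathcal C$ is necessary for solvability with every $\mathcal B$ of every order. The next section shows that this fails for general $P$ and $Z$.

## 5 Examples

In both examples, $K=\mathbb R^n_+$ and $e=\mathbf 1$. The first shows that a pair with equal degrees can force exponentially many eigenvalues, already for matrices.

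**Example 5.1.** Let $m\ge2$, and let $D$ be an $R_0$-matrix of size $n-2$. For $n=2$, omit $D$ and read $\deg D=1$. Put
$$A_0=\begin{pmatrix}1&0\\2&-1\end{pmatrix},\qquad C_0=\begin{pmatrix}-1&2\\0&1\end{pmatrix},$$
$$\mathcal Ax^{m-1}=(A_0\oplus D)x^{[m-1]},\qquad\mathcal Cx^{m-1}=(C_0\oplus D)x^{[m-1]}.$$
The principal minors of $A_0$ and $C_0$ are nonzero, so $\mathcal A,\mathcal C$ are $R_0$-tensors. Since $A_0\mathbf 1=C_0\mathbf 1$, the set $P$ contains $\{x\in\Delta:x_1=x_2\}$. Hence the first two vertices of $\Delta$ lie in different cells $U_1,U_2$.

Write $z=(z_1,z_2,z')$. The last block of $\Phi_0$ is $c(z)D((z')^+)^{[m-1]}-(z')^-$ with $c(z)>0$. It vanishes only for $z'=0$. Since $\det(\tau A_0+C_0)=-(\tau+1)^2\ne0$ for $\tau>0$, the only zeros of $\Phi_0$ are $(1,-2,0)$ and $(-2,1,0)$. Near these points, for $z'=0$, the first two components of $\Phi_0$ are, respectively,
$$(z_1-z_1^{-1},\ 2z_1+z_2)\qquad\text{and}\qquad(z_1+2z_2^{-1},\ z_2^{-1}-z_2).$$
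Their Jacobian determinants at the zeros are $2$ and $-2$. A linear homotopy to the product of these maps with the last block, with $c(z)$ replaced by $1$, creates no other zeros. So $\iota(U_1)=\deg D$ and $\iota(U_2)=-\deg D$. Thus
$$\deg\mathcal A=\deg\mathcal C,\qquad\nu=2|\deg D|.$$

Matrices of high degree were constructed by Morris [11] and Stewart [13]. In [13], $|\deg D|$ grows like $2^k/\sqrt{2\pi k}$ with the size $k$. With these matrices, almost every $\mathcal B\in\mathbb R^{[m,n]}$ gives exponentially many eigenvalues of each sign.

The second example shows that the parity distinction in Theorem 4.5 occurs with a strictly copositive $\mathcal A$ and with all three tensors of the same order.

**Example 5.2.** For $x\in\Delta$, put $y=2(nx-\mathbf 1)\in\mathbf 1^\perp$ and $\rho=(\|y\|^2-1)^2$. Define $\mathcal A,\mathcal C\in\mathbb R^{[6,n]}$ by
$$A(x)=\mathbf 1,\qquad C(x)=(2\rho-1)\mathbf 1+\rho y .$$
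Then $\mathcal A$ is strictly copositive. We have $x^Ty=\|y\|^2/(2n)$, and $\|y\|\ge2$ on $\partial\Delta$. So $x^TC(x)>0$ on $\partial\Delta$. Since $C$ has no zero, $\mathcal C$ is an $R_0$-tensor. It is also an $S_0$-tensor, because $C=\mathbf 1$ at $y=0$.

For $B(x)=y$ and $\lambda>0$, the vector in (1.1) is $(\lambda^2+2\rho-1)\mathbf 1+(\lambda+\rho)y$. It never vanishes, and its inner product with $x$ is positive on $\partial\Delta$. So there is no positive eigenvalue. Hence $\nu=0$, and $\deg\mathcal A=\deg\mathcal C$.

Here $Z=\{\|y\|=1\}$, and $G=\{\|y\|<1\}$ is a hole. The only zero of $\Psi$ is $s=1/2$, $y=0$. At this point $\partial_s\Psi=2\cdot\mathbf 1$, and $D_y\Psi$ is $-\frac12$ times the identity of $\mathbf 1^\perp$. So $\kappa(G)=\pm1$. By Theorem 4.5, for even $n$ the problem has a solution for every $\mathcal B$.

For odd $n$, let $J$ be an invertible skew-symmetric operator on $\mathbf 1^\perp$, and take $B(x)=Jy$. The vector in (1.1) is $(\lambda^2+2\rho-1)\mathbf 1+\lambda Jy+\rho y$. Its three terms are mutually orthogonal and never all zero. Its inner product with $x$ is positive on $\partial\Delta$. So for odd $n$ this $\mathcal B$, which can be written with order $6$, gives no solution.

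## 6 Conclusions

We replaced the sufficient condition of [8] by necessary and sufficient conditions, on any proper cone and with $\mathcal B$ ranging over tensors of all orders. For $R_0$-tensors $\mathcal A$ and $\mathcal C$, eigenvalues of both signs always exist exactly when some cell has nonzero index. For an $R_0$-tensor $\mathcal A$ and any $\mathcal C$, Theorem 4.5 decides whether a solution always exists. Within these classes, no weaker conditions on $(\mathcal A,\mathcal C)$ are possible among those that, like the hypotheses of [8], are preserved under multiplication by $e^Tx$.

Apart from the case $n=2$ of Theorem 4.5, we do not claim necessity when $\mathcal B$ is restricted to order $m$. The case where $\mathcal A$ is not an $R_0$-tensor is not treated, nor is the existence of nonzero eigenvalues when $\mathcal C$ is not an $R_0$-tensor.

## References

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

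[2] C.P. Brás, M. Fukushima, A.N. Iusem and J.J. Júdice, On the quadratic eigenvalue complementarity problem over a general convex cone, *Appl. Math. Comput.* 271 (2015) 594–608.

[3] C.P. Brás, A.N. Iusem and J.J. Júdice, On the quadratic eigenvalue complementarity problem, *J. Global Optim.* 66 (2016) 153–171.

[4] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[5] M.S. Gowda, Polynomial complementarity problems, *Pac. J. Optim.* 13 (2017) 227–241; arXiv:1609.05267.

[6] M.W. Hirsch, *Differential Topology*, Springer, New York, 1976.

[7] B. Jiang, *Lectures on Nielsen Fixed Point Theory*, Contemp. Math. 14, Amer. Math. Soc., Providence, 1983.

[8] Y. Li, S. Du and L. Zhang, Tensor quadratic eigenvalue complementarity problem, *Pac. J. Optim.* 17 (2021) 251–268.

[9] C. Ling, H.J. He and L. Qi, Higher-degree eigenvalue complementarity problems for tensors, *Comput. Optim. Appl.* 64 (2016) 149–176.

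[10] C. Ling, H.J. He and L. Qi, On the cone eigenvalue complementarity problem for higher-order tensors, *Comput. Optim. Appl.* 63 (2016) 143–168.

[11] W.D. Morris, Jr., On the maximum degree of an LCP map, *Math. Oper. Res.* 15 (1990) 423–429.

[12] A. Seeger, Quadratic eigenvalue problems under conic constraints, *SIAM J. Matrix Anal. Appl.* 32 (2011) 700–721.

[13] D.E. Stewart, A note on high degree linear complementarity problems, *Bull. Austral. Math. Soc.* 45 (1992) 151–155.
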